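# The Statistical Transient Time under the PL Condition: Near-Tight Dimension-Free Bounds with Unlimited Data Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic optimization algorithms reach their asymptotic rate only after a transient. We determine how much of it is forced by the data under the Polyak–Łojasiewicz (PL) condition. The learner sees $N$ sample functions in full and has unlimited computation. The population objective is $\mu$-PL and $\ell$-smooth, with initial gap at most $\sigma^2/\mu$. The samples are $L$-mean-squared smooth, with gradient variance at most $\sigma^2$. When the dimension is unrestricted, we show that the minimax excess risk is

$$\frac{\sigma^2}{\mu}\min\Big\{1,\ \frac{\ell}{\mu N},\ \frac1N+\frac{L^2}{\mu^2N^2}\Big\}$$

up to a factor polylogarithmic in $N$. One pass over the data attains this risk. In particular, for $\ell=L$, the rate $\sigma^2/(\mu N)$ begins only after $\widetilde\Theta(L^2/\mu^2)$ samples. Our hard instances have dimension exponential in a polynomial of $N$. In contrast, if the population objective is also convex and the noise is bounded uniformly over the domain, reusing one sample removes the transient.

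## 1 Introduction

A decentralized stochastic algorithm is usually judged by its asymptotic rate and by the time it takes to reach that rate. The DoCoM algorithm [Yau and Wai, 2023] is a good example. It combines compression, gradient tracking and hybrid variance reduction under mean-squared smoothness. Its analysis bounds the time after which the network and the compressor cease to matter, and gives an $\mathcal O(\log T/T)$ rate under the PL condition.

It is tempting to attribute every such delay to the algorithm. Information mixes slowly, messages are lossy, and each sample is discarded after two gradient evaluations. For convex losses this view has support: a learner that may revisit its data needs a number of samples that is only polylogarithmic in the condition number [Foster et al., 2019]. Since the PL condition is a standard substitute for strong convexity, we ask:

> *If communication is free and samples can be reused without limit, does a transient remain under the PL condition? How long is it?*

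Write $\kappa=L/\mu$. Our results concern the worst case over all dimensions, with initial gap at most $\sigma^2/\mu$.

- We determine the minimax excess risk at every sample size $N$, up to a polylogarithm of $N$ (Theorem 1). The lower bound applies to every estimator.
- Under DoCoM's assumptions, $n$ agents need $\widetilde\Omega(\kappa^2/n)$ samples each before the rate $\sigma^2/(\mu nT)$ can be guaranteed. This is tight for identically distributed data and free communication. Without mean-squared smoothness, the transient is superpolynomial in the population condition number.
- Under uniformly bounded noise, a convex PL objective has no transient, even with non-convex samples. A general PL objective still has one of length $\widetilde\Omega(\kappa^{3/2})$ (Theorem 2).

**Table 1.** Lower bounds for reaching excess risk $\epsilon$ under the PL condition. Here $B=\sigma^2/(\mu\epsilon)$. The last row assumes that $B$ exceeds a polylogarithm of $\kappa$.

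| Source | Setting | Resource counted | Lower bound |
|---|---|---|---|
| [Yue et al., 2023] | exact gradients | gradient calls | $\Omega(\kappa\log(1/\epsilon))$ |
| [Bai et al., 2024] | sum of $m$ functions, large $\kappa$ | gradient calls | $\Omega(m+\kappa\sqrt m\log(1/\epsilon))$ |
| Mean estimation | i.i.d. samples | samples | $\Omega(B)$ |
| **Theorem 1** | i.i.d. samples | **samples** | $\widetilde\Omega(B+\min\{B\ell/\mu,\ \kappa\sqrt B\})$ |

**Related Works.** Non-convex oracle lower bounds build on the chain of Carmon et al. [2020]. They cover stochastic oracles [Arjevani et al., 2023], reusable samples [Chen et al., 2026], and PL objectives [Yue et al., 2023; Bai et al., 2024; Peng et al., 2026]. All of them charge for evaluations. Arora et al. [2023] point out the lack of corresponding bounds on samples. Under the PL condition, we know of no earlier sample lower bound beyond the convex one.

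Our one-pass upper bounds are versions of known guarantees for SGD [Karimi et al., 2016] and variance reduction [Li et al., 2021; Jiang et al., 2026]. The stability bounds of Charles and Papailiopoulos [2018] and Lei and Ying [2021] impose a PL condition on the *empirical* objective. We impose it only on the population objective.

The statistical part of our proof adapts interactive fingerprinting [Hardt and Ullman, 2014; Steinke and Ullman, 2015] and its integration-by-parts identity [Dwork et al., 2015; Cai et al., 2023]. Our contribution is to realize that interaction inside one fixed, smooth, globally PL objective whose sample functions are fully visible.

**Notations.** Norms without a subscript are Euclidean or operator norms, and $t_\pm=\max\{\pm t,0\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. A bound on second derivatives means a Lipschitz bound on first derivatives.

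## 2 Problem Setup & Background

Consider

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E[F(x;\xi)],\qquad f^\star=\inf f>-\infty,$$

where each $F(\cdot;\xi)$ is continuously differentiable. Fix $\sigma>0$ and $0<\mu\le\ell\le L\le\infty$, with $\ell$ finite.

**Assumption 1.** The gradient $\nabla f$ is $\ell$-Lipschitz, $f(0)-f^\star\le\sigma^2/\mu$, and $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for all $x$.

**Assumption 2.** For all $x,y$, $\ \mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 3.** For all $x$, $\ \mathbb E\nabla F(x;\xi)=\nabla f(x)$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

Taking $\ell=L$ gives the setting of DoCoM's PL result, and taking $L=\infty$ removes Assumption 2. The bound on the initial gap excludes delays caused merely by a distant starting point.

An *estimator* is any measurable, possibly randomized, map from $N$ independent sample functions to a point $\widehat x$. Define

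$$\mathcal R_N=\sup_d\ \inf_{\widehat x}\ \sup\ \mathbb E[f(\widehat x)-f^\star],$$

where the inner supremum is over problems on $\mathbb R^d$ satisfying Assumptions 1–3. If $n$ agents each draw $T$ samples from the same distribution, any decentralized algorithm is an estimator with $N=nT$. A lower bound on $\mathcal R_N$ therefore holds for every network and every compressor.

**Why Oracle Bounds Do Not Apply.** In the basic construction of Arjevani et al. [2023], a sample is a coin that occasionally reveals the next link of a chain. One successful coin, evaluated repeatedly, reveals the whole chain. A sample lower bound needs a mechanism that makes a sample useless once it has been used.

## 3 Main Results

**Theorem 1.** *Under Assumptions 1–3, for every $N\ge1$,*

$$\frac{c}{\log^C(2N)}\,\frac{\sigma^2}{\mu}\,\Phi_N\ \le\ \mathcal R_N\ \le\ C\,\frac{\sigma^2}{\mu}\,\Phi_N,\qquad \Phi_N=\min\Big\{1,\frac{\ell}{\mu N},\frac1N+\frac{L^2}{\mu^2N^2}\Big\}.$$

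*The upper bound uses at most two gradient evaluations per sample. The lower bound holds in dimension at most $\exp(CN^C)$.*

**Statistical Transient Time.** Fix a sufficiently large constant $C_0$. Let $N_{\rm trans}$ be the least integer such that $\mathcal R_N\le C_0\sigma^2/(\mu N)$ for all $N\ge N_{\rm trans}$. For $\ell=L$, Theorem 1 gives

$$c\kappa^2/\log^C(2\kappa)\le N_{\rm trans}\le\lceil\kappa^2\rceil .$$

Dividing by $n$ gives the number of samples per agent.

**Impact of Mean-Squared Smoothness.** For $L=\infty$, the factor $\ell/\mu$ in the rate of SGD is necessary for every estimator, up to a polylogarithm of $N$. Hence $N_{\rm trans}\ge\exp((\ell/\mu)^c)$ once $\ell/\mu$ is large. Assumption 2 thus changes what can be learned from the data.

**Impact of Convexity.** Consider the stronger noise condition

$$\mathbb E\sup_x\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2. \tag{1}$$

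**Theorem 2.** *Restrict to problems satisfying Assumptions 1–3 and (1).*

*(a) If $f$ is convex, some estimator has excess risk at most $32\sigma^2/(\mu N)$ for every $N\ge1$. The samples need not be convex, and $L=\infty$ is allowed.*

*(b) Let $\ell=L$ and $\kappa\ge C$. In a sufficiently large dimension, every estimator with $N\le\kappa^{3/2}/\log^C\kappa$ has worst-case excess risk at least $\sigma^2/(\mu\kappa\log^C\kappa)$. This holds even when every sample function is $L$-smooth.*

At the largest $N$ in (b), the two risks differ by a factor $\widetilde\Omega(\sqrt\kappa)$. Foster et al. [2019] ask whether convexity of the samples can be dropped from their analysis. Part (a) does so for excess risk, under (1).

## 4 Proof of the Lower Bounds

Both lower bounds follow by rescaling one family.

**Proposition 3.** *There are universal $\varepsilon\in(0,1)$ and $C$ with the following property. Let $K$ be an integer, let $\Pi=C\log^C(K\tau)$, and suppose $K,\tau\ge\max\{3,\Pi\}$. There is a family of random functions $G$, with means $g$, in dimension at most $\exp((K\tau)^C)$, such that:*

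1. *$\inf g=0$, $g(0)\le K$, $2g\le\Pi K\|\nabla g\|^2$, and $\nabla g$ is $\Pi$-Lipschitz.*
2. *Assumptions 2 and 3 hold with $L=\sigma=\Pi\tau$. If $\tau=K$, their inequalities hold for every sample, without expectations.*
3. *If $2N\le\varepsilon^2K\tau^2$, every estimator has $\mathbb Eg(\widehat x)\ge K/\Pi$ on some member of the family.*

**Proof Outline.** Section 4.1 defines a game of $K$ moves, each of which must correlate with a secret vector. Computing a move from the data disturbs the readings of the samples used. Those samples then describe irrelevant secrets at all later moves. Section 4.2 deduces that a long play needs order $K\tau^2$ samples. Sections 4.3 and 4.4 encode the game in a smooth function, and Section 4.5 makes that function globally PL.

Let $D$ be the power of two in $[(K\tau)^9,2(K\tau)^9)$ and put $\Lambda=\log_2D$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. The constant in $\Pi$ is chosen last, so $K$ and $\tau$ exceed any constant or power of $\Lambda$ required below. Fix

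$$\lambda_0=1/100,\qquad c_0=\lambda_0^2/8,\qquad \varepsilon=(c_0/112)^2 .$$

### 4.1 The Data

A *move* is a triple $(b,w,o)$ with $b\in[D]$, $w\in\{-1,0,1\}^D\setminus\{0\}$ and $o\in\{0,1\}$. A *history* of depth $j\le K$ is a sequence of $j$ moves; these form the set $H_j$. An *address* of depth $j$ is a sequence of $j$ integers of absolute value at most $K\tau+1$. There are at most $e^{2Dj}$ history–address pairs of depth $j$.

For each such pair $(h,k)$ of depth below $K$ and each $b\in[D]$, there is a *secret* $\theta_{h,k,b}\in\mathbb R^D$. Put $u_{h,k,b}=\tau\tanh(\theta_{h,k,b}/\tau)$, coordinatewise.

A random *table* $\xi$ is generated depth by depth. The empty history has the empty address and defect $0$. Given the address $k_\xi(h)$, draw $v_{h,b}\in\{\pm\tau\}^D$ with mean $u_{h,k_\xi(h),b}$ for each $b$. All coordinates drawn at one depth are conditionally independent. For $h'=(h,b,w,o)$, define:

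- the *reading* $\rho_\xi(h')=\langle w,v_{h,b}\rangle/D$;
- the *address* $k_\xi(h')$, obtained by appending to $k_\xi(h)$ the integer nearest to $K\rho_\xi(h')-o/2$, with ties rounded down;
- the *defect* $\mathrm{df}_\xi(h')=\max\{\mathrm{df}_\xi(h),\ \mathrm{dist}(K\rho_\xi(h')-o/2,\ \mathbb Z\cap[K/5,\infty))\}$.

Let $\delta_j=\frac14+\frac j{8K}$. For $h\in H_j$ with $j\ge1$, the *score* $a_\xi(h)$ is $1$ when the defect is at most $\delta_{j-1}$, is $-1$ when it is at least $\delta_j$, and is linear in between.

Running the same recursion with each $v_{h,b}$ replaced by its mean defines the *true* quantities $\rho_*,k_*,\mathrm{df}_*,a_*$. Call $h\in H_j$ *admissible* if $\mathrm{df}_*(h)\le\delta_j$.

**Lemma 4.** *For any secrets and any fixed nonempty $h$, $\ \mathbb E(a_\xi(h)-a_*(h))^2\le K^{-2}$. If $h$ is admissible, then $\mathbb P(k_\xi(h)\ne k_*(h))\le2Ke^{-K\tau/2}$.*

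*Proof.* Apply Hoeffding's inequality along the prefixes of $h$. Outside an event of probability $2Ke^{-K\tau/2}$, every reading taken at a true address satisfies $K|\rho_\xi-\rho_*|\le(K\tau)^{-3}$.

In that case the address stays true as long as the true defect is at most $3/8$. The two defects, truncated at $3/8$, therefore differ by at most $(K\tau)^{-3}$. The score is a $16K$-Lipschitz function of the truncated defect, which gives the claim. ∎

### 4.2 Long Admissible Histories Need Many Tables

Draw all secret coordinates independently with density proportional to $e^{-V}$, where

$$V(t)=t^2/2+\cosh(t/U).$$

For a sufficiently large constant $U$ and all large $\tau$, a coordinate $\theta$ and $u=\tau\tanh(\theta/\tau)$ satisfy

$$\mathbb Ee^{|V'(\theta)-u|/\varepsilon}\le e,\qquad \mathbb E\min\{|u|,1\}\ge0.6,\qquad \mathbb Ee^{\cosh(\theta/U)}\le3. \tag{2}$$

Indeed, as $U,\tau\to\infty$, the law of $\theta$ tends to the standard Gaussian and $V'-u\to0$ pointwise. For $U\ge1/\varepsilon$, the unnormalized integrands are dominated by $e^{-t^2/2+|t|/\varepsilon}$. The three limits are $1$, $0.63\ldots$ and $e$.

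We repeatedly use the inequality $\mathbb E\max_iY_i\le s^{-1}\log\sum_i\mathbb Ee^{sY_i}$ for $s>0$. Put $A=U\log(600DK)$. Call the secrets *regular* if all their coordinates lie in $[-A,A]$ and, for every $(h,k)$, at least half of the indices $b$ satisfy $\|u_{h,k,b}\|_1\ge D/2$.

**Lemma 5.** *The secrets are regular with probability at least $0.98$. The largest absolute value of a secret coordinate has expectation at most $A$.*

*Proof.* There are at most $e^{2DK}$ coordinates, so (2) gives $\mathbb E\max\cosh(\theta/U)\le3DK$. Hence $\mathbb Ee^{\max|\theta|/U}\le6DK$. Markov's and Jensen's inequalities give both claims about the maximum.

By Hoeffding's inequality, $\|u_{h,k,b}\|_1<D/2$ has probability at most $e^{-D/50}$. This occurs for half of the indices $b$ with probability at most $2^De^{-D^2/100}$. A union bound over $(h,k)$ finishes the proof. ∎

**Lemma 6.** *Let $\widehat h\in H_J$, with $J\ge1$, be computed from $N'\le\varepsilon^2K\tau^2$ independent tables and independent randomness. Then, averaging also over the secrets,*

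$$\mathbb P(\widehat h\text{ is admissible})\le48\varepsilon K/J .$$

*Proof.* Let $h_j$ be the prefix of $\widehat h$ of depth $j$, with last move $(b_j,w_j,o_j)$. Write $\theta_j,u_j$ for the secret and mean indexed by $(h_{j-1},k_*(h_{j-1}),b_j)$. Let $\mathbb 1_j$ indicate $\mathrm{df}_*(h_j)\le3/8$. For table $i$, put

$$d_{ij}=\mathbf 1\{k_{\xi_i}(h_{j-1})=k_*(h_{j-1})\}\,\big(\rho_{\xi_i}(h_j)-\rho_*(h_j)\big).$$

*Step 1: an identity.* The addresses of a table are functions of that table. The likelihood therefore factors over secret coordinates, and the posterior is a product measure.

Condition on the tables, on $\widehat h$, and on all secrets of depth below $j-1$. This fixes $k_*(h_{j-1})$ and $\mathbb 1_{j-1}$. Each coordinate of $\theta_j$ has conditional density proportional to

$$e^{-V(t)}\prod_i\frac{e^{tv_i/\tau^2}}{\cosh(t/\tau)},$$

where $v_i$ runs over the corresponding entries of the tables with the true address. The logarithmic derivative of this density has mean zero. Multiplying by the coordinates of $w_j$ and summing gives

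$$\mathbb E\sum_{i,j}\mathbb 1_{j-1}d_{ij}=\frac{\tau^2}{D}\,\mathbb E\sum_j\mathbb 1_{j-1}\langle w_j,V'(\theta_j)\rangle. \tag{3}$$

*Step 2: the right side.* Apply (2) and the maximal inequality over all history–address pairs of depth $J$. This gives $\mathbb E\sum_j\|V'(\theta_j)-u_j\|_1\le3\varepsilon DJ$.

If $\mathbb 1_j=1$, then $\langle w_j,u_j\rangle/D=\rho_*(h_j)\ge1/6$. At most one $j$ has $\mathbb 1_{j-1}=1$ and $\mathbb 1_j=0$. By Lemma 5, the right side of (3) is at least

$$\tau^2\big(J\,\mathbb E\mathbb 1_J/6-A-3\varepsilon J\big).$$

*Step 3: the left side.* If table $i$ has the true address at $h_j$, then $|d_{ij}|\le1/K$. Once its address is wrong, it stays wrong. Each table therefore has at most one term that can exceed $1/K$. The left side of (3) is at most

$$N'+\mathbb E\max_{h,\ j(\cdot)}\sum_id_{i,j(i)}(h).$$

Here $h$ ranges over $H_J$, $j(\cdot)$ ranges over maps $[N']\to\{0,\dots,J\}$, and $d_{i0}=0$.

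Given the secrets and a fixed pair $(h,j(\cdot))$, the summands are independent, centered and sub-Gaussian with variance proxy $\tau^2/D$. The expected maximum is at most

$$\sqrt{2N'\tau^2\big(2DJ+N'\log(J+1)\big)/D}\ \le\ 3\tau\sqrt{N'K}.$$

Since $A\le\varepsilon K$, the three steps give $J\,\mathbb E\mathbb 1_J/6\le8\varepsilon K$. Admissibility implies $\mathbb 1_J=1$. ∎

### 4.3 A Smooth Decoder

We represent a distribution on a finite set by a unit vector of amplitudes. For $z\in\mathbb R^{\mathcal C}$, define

$$\pi(z)=\frac{(1,z)}{\sqrt{1+\|z\|^2}}\in\mathbb R^{\{0\}\cup\mathcal C},\qquad q_\lambda(z)=\frac{\lambda^2}2\|z\|^2+2\|z_-\|^2 .$$

Amplitude is passed between such vectors through

$$\omega(s,t)=\frac{s^2t}{\sqrt{s^2+t^2}},\qquad\omega(0,0)=0.$$

This function is positively homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. Its partial derivatives satisfy

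$$|\omega_1|\le2|s|,\qquad0\le\omega_2=\frac{s^4}{(s^2+t^2)^{3/2}}\le|s|,\qquad|t|+\omega_2\ge|s|/3. \tag{4}$$

The next lemma says that near a stationary point, little *seed* amplitude $s$ can lie on labels that score above the current average.

**Lemma 7.** *Let $0<\lambda\le1/100$ and $0<\gamma\le\lambda^3/4$, and let $\mathcal J$ be continuously differentiable. Suppose that at $p=\pi(z)$,*

$$\partial_0\mathcal J=e_0p_0,\qquad\partial_c\mathcal J=(a_c+e_c)p_c+\gamma\,\omega_2(s_c,p_c)\quad(c\in\mathcal C),$$

*where $|a_c|\le1$, $|e_0|,|e_c|\le\lambda^3$ and $\|s\|\le2$. Put $\langle a\rangle=\sum_{c\in\mathcal C}a_cp_c^2$ and $\Gamma=\|\nabla(q_\lambda-\mathcal J\circ\pi)(z)\|$. If $\Gamma\le\lambda^5$, then*

$$\langle a\rangle\ge2(1+\|z\|^2)\,q_\lambda(z)-4\lambda^3,\qquad\sum_{c:\ a_c\ge\langle a\rangle+4\lambda}s_c^2\le\frac{18\,\Gamma^2}{\lambda\gamma^2}. \tag{5}$$

*Proof.* Let $R^2=1+\|z\|^2$ and $\nu=\langle p,\nabla\mathcal J(p)\rangle$, so that $|\nu-\langle a\rangle|\le2\lambda^3$. Write $\mathbf g$ for the gradient in the statement. Differentiating $\pi$ gives

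$$-R\,\mathbf g_c=(a_c+e_c-\nu-\lambda^2R^2)p_c+4R^2(p_c)_-+\gamma\,\omega_2(s_c,p_c),$$

$$\langle z,\mathbf g\rangle=2q_\lambda(z)-(\nu-e_0)/R^2 .$$

The second identity yields $\lambda^2\|z\|^2\le\lambda^5\|z\|+(1+3\lambda^3)/R^2$, and hence $R^2\le2/\lambda$. Then $R^3\Gamma\le\lambda^3$, and the same identity gives the first claim.

If $a_c\ge\langle a\rangle+4\lambda$, the coefficient of $p_c$ in the first identity lies in $[\lambda,3]$. For either sign of $p_c$, (4) gives

$$R|\mathbf g_c|\ge\lambda|p_c|+\gamma\,\omega_2(s_c,p_c)\ge\gamma|s_c|/3.$$

Squaring and summing proves the second claim. ∎

Set $\lambda_1=1/(200A\Lambda)$ and $\gamma=\lambda_1^3/4$. The decoder assembles a word of length $D$ by repeated doubling.

For each dyadic interval $I\subseteq[D]$, let $\alpha_I=|I|/D$. Introduce a variable $y_I$ indexed by the nonzero words in $\{-1,0,1\}^I$. Put $p^I=\pi(y_I/\sqrt{\alpha_I})$, with coordinate $0$ assigned to the zero word.

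If $I$ has halves $I',I''$, its seed is $s^I=p^{I'}\otimes p^{I''}$. If $|I|=1$, put $s^I_{\pm1}=1/\sqrt2$. For $v\in\mathbb R^D$, let $a^I_w=\langle w,v|_I\rangle/|I|$. With output variables $t=(t_{w,o})$, define

$$\varphi(y,t;v)=\sum_I\alpha_I\sum_{w\ne0}\Big[\tfrac12a^I_w(p^I_w)^2+\gamma\,\omega(s^I_w,p^I_w)\Big]+\gamma\sum_{w\ne0,\ o}\omega(p^{[D]}_w,t_{w,o}).$$

Finally, let $\Psi(m,y,t;v)=m^2\varphi(y/|m|,t/|m|;v)$ for $m\neq0$, and $\Psi=0$ for $m=0$. Both functions are affine in $v$.

**Lemma 8.** *(a) If $\|v\|_\infty\le1$, then for all $(y,t)$,*

$$\sum_w(p^{[D]}_w)^2\,\frac{\langle w,v\rangle}D\ \ge\ \frac{\|v\|_1}D-8\lambda_1\Lambda-2\lambda_1^{-10}\|\nabla_y(q_{\lambda_1}-\varphi)\|^2 .$$

*(b) With $M=C\Lambda(1+\|v\|_\infty)$, we have $|\Psi|\le Mm^2$ and $\|\nabla\Psi\|\le M|m|$, and $\nabla\Psi$ is $M$-Lipschitz.*

*Proof.* (a) Regard $(q_{\lambda_1}-\varphi)/\alpha_I$ as a function of $y_I/\sqrt{\alpha_I}$, and let $\Gamma_I$ be its gradient norm. Then $\sum_I\alpha_I\Gamma_I^2$ is the squared norm in the statement.

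Lemma 7 applies to this function. The only additional dependence on $p^I$ comes from the parent of $I$, or from the output term when $I=[D]$. By (4), it contributes at most $4\gamma|p^I_w|=\lambda_1^3|p^I_w|$ to each partial derivative.

Suppose $|I|>1$. The average of $a^I_w$ under the weights $(s^I_w)^2$ is $\frac12(\langle a^{I'}\rangle+\langle a^{I''}\rangle)$. We claim that

$$\langle a^I\rangle\ge\tfrac12\big(\langle a^{I'}\rangle+\langle a^{I''}\rangle\big)-4\lambda_1-2\lambda_1^{-10}\Gamma_I^2.$$

For $\Gamma_I>\lambda_1^5$ this is trivial, since scores lie in $[-1,1]$. Otherwise (5) shows that the zero word scores below $\langle a^I\rangle+4\lambda_1$. It also shows that words above this level have total weight at most $288\lambda_1^{-7}\Gamma_I^2$, which proves the claim.

For $I=\{c\}$, the better sign has seed weight $1/2$. Thus (5) gives the same inequality with $|v_c|$ in place of the average. Multiply by $\alpha_I$ and sum over all $I$, using $\sum_I\alpha_I=\Lambda+1$.

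(b) First take $m\in[1/2,2]$. The map $(m,z)\mapsto\pi(z/m)=(m,z)/\|(m,z)\|$ has universally bounded first and second derivatives. So do tensor products of two such maps. The function $\sum_c\omega(s_c,t_c)$ has a universally Lipschitz gradient. Its value is at most $\|s\|^2$ in magnitude, and its gradient norm is at most $3\|s\|$.

Along a direction $(\dot m,\dot y,\dot t)$, the derivative of order $i\in\{0,1,2\}$ of the term of $I$ is therefore at most

$$C(1+\|v\|_\infty)\,\alpha_I\Big(|\dot m|+\sum_{J\in\{I,I',I''\}}\|\dot y_J\|/\sqrt{\alpha_J}\Big)^i .$$

Each block occurs in at most two terms, so the sum is at most $M$ for unit directions. The output term is handled by the identity $m^2\omega(s,t/m)=\omega(ms,t)$.

Homogeneity and evenness in $m$ extend the bounds to all $m\ne0$. The gradient tends to zero uniformly as $m\to0$, so they also hold across $m=0$. ∎

### 4.4 The Chain

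The variable is $X=(z,y)$. It has a block $z_j\in\mathbb R^{H_j}$ for each $j\in[K]$, and a decoder block $y_{h,b}$ for each $h$ of depth below $K$ and each $b\in[D]$. For $h\in H_j$, let $p_h$ be coordinate $h$ of $\pi(z_j)$. Put $p_\emptyset=1$ and $P_j=\sum_{h\in H_j}p_h^2$.

To control the noise, we activate decoders only at the first unfinished depths. Arjevani et al. [2023] use a similar cutoff. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. Define

$$\psi_j=\psi(4P_j),\qquad\chi_j=\psi_j\,\psi(\psi_1^2+\dots+\psi_j^2),\qquad m_{h,b}=\chi_jp_h/\sqrt D\quad(h\in H_{j-1}).$$

Then $\sum m_{h,b}^2\le\sum_j\chi_j^2\le3$.

The map $(\psi_j)\mapsto(\chi_j)$ has universally bounded first and second derivatives. Indeed, only indices with $\sum_{i\le j}\psi_i^2\le3$ contribute. On these indices each partial sum has gradient norm at most $2\sqrt3$, and $\sum\psi_j^2\le3$. The remaining maps act on bounded blocks, so $z\mapsto m$ also has universally bounded first and second derivatives.

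Let $\gamma_0=c/\Lambda$ with $c$ sufficiently small. Define

$$Q(X)=q_{\lambda_0}(z)+\gamma_0q_{\lambda_1}(y),$$

$$S_\xi(X)=\frac12\sum_{h\ne\emptyset}a_\xi(h)p_h^2+\gamma_0\sum_{h,b}\Psi\big(m_{h,b},\ y_{h,b},\ (p_{(h,b,w,o)})_{w,o};\ v_{h,b}/A\big).$$

The function $Q$ has a $C$-Lipschitz gradient and satisfies $Q\lesssim\|\nabla Q\|^2\lesssim Q$. The mean $S=\mathbb ES_\xi$ is obtained by substituting $\bar a=\mathbb Ea_\xi$ and $\bar v=\mathbb Ev$. From now on the secrets are regular, so $\|\bar v\|_\infty\le A$.

**Lemma 9.** *The decoder sum in $S$ has absolute value at most $1$. Moreover, $|S|\le K$, $\|\nabla S\|\le C\sqrt K$, and $\nabla S$ is $C$-Lipschitz. The noise $Z=S_\xi-S$ always satisfies*

$$|Z|\le C(K+\tau),\qquad\|\nabla Z\|\le C(\sqrt K+\tau),\qquad\mathrm{Lip}(\nabla Z)\le C\tau .$$

*For each fixed $X$ and unit vector $\dot X$,*

$$\mathbb EZ^2\le C,\qquad\mathbb E\langle\nabla Z,\dot X\rangle^2\le C,\qquad\mathbb E\|\nabla Z\|^2\le C\tau^2 .$$

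*Proof.* Different decoders have disjoint arguments $(m,y,t)$. By Lemma 8(b) and the bounds on $m$, the decoder sum and its first two derivatives are at most $C\gamma_0\Lambda(1+\|v\|_\infty/A)$. The score sum and its first two derivatives are at most $K/2$, $C\sqrt K$ and $C$, respectively. This proves the deterministic claims.

By Lemma 4, the score part of $Z$ has value and gradient bounded by $C$ in mean square. Together with the decoder bound, this proves the last moment estimate.

For the other two, center each $v_{h,b}$ at its conditional mean. These means are bounded by $A$, so they contribute at most $C$ to the value and gradient. The remaining terms $Z_{h,b}$ are martingale differences when ordered by depth. They satisfy

$$|Z_{h,b}|\le C\tau m_{h,b}^2,\qquad|\langle\nabla Z_{h,b},\dot X\rangle|\le C\tau|m_{h,b}|\big(|\dot m_{h,b}|+\|\dot y_{h,b}\|\big).$$

Since $m_{h,b}^2\le1/D$, both sums of squares are at most $C\tau^2/D$. ∎

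**Lemma 10.** *There is $\Gamma_0\in(0,1)$ with $1/\Gamma_0\lesssim1$ such that $\|\nabla(Q-S)(X)\|\le\Gamma_0$ implies $(Q-S)(X)\le-c_0K$.*

*Proof.* Take $\Gamma_0=c\gamma_0\lambda_1^6$ with $c$ sufficiently small.

*Step 1: Lemma 7 applies to each $z_j$.* Use parameter $\lambda_0$, scores $\bar a$ and coupling $\gamma_0\gamma$. The seed at $(h,b,w,o)$ is $|m_{h,b}|p^{[D]}_w$, where $p^{[D]}$ is evaluated at $y_{h,b}/|m_{h,b}|$. It is zero if $m_{h,b}=0$.

The remaining dependence on $p_h$ is through $m$, either directly or through $P_j$. By Lemma 8(b), the direct dependence contributes at most $C\gamma_0\Lambda|p_h|$ to the derivative. The dependence through $P_j$ contributes at most the same, since $\partial P_j/\partial p_h=2p_h$. Their sum is at most $\lambda_0^3|p_h|$ by the choice of $\gamma_0$.

Write $\langle\bar a\rangle_j$ for the average score at depth $j$. By (5), it is at least $-4\lambda_0^3$. Inadmissible histories have $\bar a\le-1/2$ by Lemma 4. Consequently, if $P_j>1/2$, the admissible histories of depth $j$ carry mass $\sum p_h^2\ge1/8$.

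*Step 2: every $P_j$ exceeds $1/2$.* Otherwise, let $j_*$ be the first exception. Then $\psi_{j_*}=1$. The partial sums of $\psi_j^2$ increase by at most $1$ at each step, so $\sum_{j\le j_*}\chi_j^2\ge1$.

Consider the pairs $(h,b)$ for which $h$ is admissible of depth below $j_*$ and $u=u_{h,k_*(h),b}$ satisfies $\|u\|_1\ge D/2$. By Step 1 and regularity, they have $\sum m_{h,b}^2\ge1/16$.

The gradient in $y_{h,b}$ is $\gamma_0|m_{h,b}|$ times the decoder gradient in Lemma 8(a). Discard the pairs whose decoder gradient exceeds $\lambda_1^6$. This removes mass at most $\Gamma_0^2/(\gamma_0\lambda_1^6)^2\le1/32$.

For a remaining pair, Lemma 4 gives $\|\bar v_{h,b}-u\|_\infty\le1/100$. Lemma 8(a) then yields

$$\sum_w(p_w^{[D]})^2\,\frac{\|u\|_1-\langle w,u\rangle}D\le\frac18 .$$

Every summand is nonnegative. Hence words with $\langle w,u\rangle/D\ge1/4$ carry at least half of the decoder's mass.

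For each such word, some $o\in\{0,1\}$ puts $K\langle w,u\rangle/D-o/2$ within $1/4$ of an integer that is at least $K/5$. The resulting history has true score $1$, and therefore $\bar a\ge0.9$.

These histories have total squared seed at least $1/64$. They lie at depths with $\chi_j\ne0$, where $\langle\bar a\rangle_j\le P_j<3/4$. Summing (5) over depths gives

$$\frac1{64}\le\frac{18\,\Gamma_0^2}{\lambda_0(\gamma_0\gamma)^2},$$

which contradicts the choice of $\Gamma_0$.

*Step 3: the value is low.* We now have $\|z_j\|>1$ for every $j$. By (5),

$$q_{\lambda_0}(z_j)-\tfrac12\langle\bar a\rangle_j\le-\|z_j\|^2q_{\lambda_0}(z_j)+2\lambda_0^3\le-2c_0 .$$

Also, $\gamma_0\|\nabla q_{\lambda_1}(y)\|\le\Gamma_0+\|\nabla_yS\|\le C$, so $q_{\lambda_1}(y)\lesssim1$. Thus $Q-S\le-2c_0K+C\Lambda^C\le-c_0K$. ∎

### 4.5 Enforcing the PL Condition

Choose $W$, independently of the secrets, with $K\le W\lesssim K$ and such that $Q\ge W$ implies $\|\nabla Q\|\ge\|\nabla S\|+1$. Let $\varsigma$ be smooth and odd, equal to the identity on $[-2W,2W]$, and constant on $[4W,\infty)$. Require $0\le\varsigma'\le1$ and $|\varsigma''|\le C/W$.

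Introduce a scalar slack variable $\zeta$, write $x=(X,\zeta)$, and define

$$r_\xi=\varsigma(Q)-S_\xi+c_0K+\varsigma(\zeta),\qquad r=\mathbb Er_\xi,\qquad\Xi(Q)=40\big(\sqrt Q-\sqrt W\big)_+^2 .$$

A sample consists of two independent tables $\xi,\xi'$, and its function is

$$G=\frac{r_\xi\,r_{\xi'}}{2W}+\Xi(Q)+\frac{\mathrm{dist}(\zeta,[0,W])^2}{2W}. \tag{6}$$

Its mean $g$ is (6) with $r^2$ in place of the product. The secrets enter $G$ only through the tables. The family in Proposition 3 consists of these distributions for all regular secrets, and its dimension is at most $e^{CDK}$.

**Proof of Proposition 3, item 1.** Lemma 9 gives $|r|\le10W$, $\|\nabla r\|\lesssim\sqrt W$ and $\mathrm{Lip}(\nabla r)\lesssim1$. Hence $\mathrm{Lip}(\nabla g)\lesssim1$. Also $|S(0)|\le1$, so $g(0)\le K$.

Let $\zeta^\circ$ be the projection of $\zeta$ onto $[0,W]$. Then

$$\nabla_Xg=\frac rW\big(\varsigma'(Q)\nabla Q-\nabla S\big)+\Xi'(Q)\nabla Q,\qquad W\partial_\zeta g=r\varsigma'(\zeta)+\zeta-\zeta^\circ .$$

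We first show that $|r|\lesssim W\|\nabla g\|$. There are four cases with $r\neq0$.

- *$r<0$.* Then $\zeta<W$. The quantity $-W\partial_\zeta g$ is at least $|r|$ if $\zeta\ge-2W$, and at least $2W$ otherwise.
- *$r>0$ and $Q\ge W$.* Here $\varsigma'(Q)+W\Xi'(Q)/r\ge1$, because $\varsigma'=1$ up to $2W$ and $\Xi'\ge10$ beyond it. The choice of $W$ gives $\|\nabla_Xg\|\ge r/W$.
- *$r>0$, $Q<W$ and $Q-S>-c_0K$.* Lemma 10 gives $\|\nabla_Xg\|\ge\Gamma_0r/W$.
- *$r>0$, $Q<W$ and $Q-S\le-c_0K$.* Then $\zeta>0$. The quantity $W\partial_\zeta g$ is at least $r$ if $\zeta\le2W$, and at least $W$ otherwise.

The two gradient formulas now give

$$|\zeta-\zeta^\circ|\lesssim W\|\nabla g\|,\qquad\sqrt{\Xi(Q)}\lesssim\Xi'(Q)\|\nabla Q\|\le\|\nabla g\|+\frac{|r|}W\|\nabla_Xr\|\lesssim\sqrt W\,\|\nabla g\| .$$

Therefore $g\lesssim K\|\nabla g\|^2$ everywhere. Since $g$ is coercive, it has a minimizer, and this inequality shows that its minimum is zero.

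**Item 2.** With $Z,Z'$ the noises of the two tables,

$$G-g=\frac{ZZ'-rZ-rZ'}{2W}.$$

Up to symmetry, the gradient of the numerator consists of $Z\nabla Z'$, $r\nabla Z$ and $Z\nabla r$. Its derivative along a unit vector $\dot x$ consists of

$$Z\nabla^2Z'\dot x,\quad\langle\nabla Z,\dot x\rangle\nabla Z',\quad r\nabla^2Z\dot x,\quad\langle\nabla r,\dot x\rangle\nabla Z,\quad\langle\nabla Z,\dot x\rangle\nabla r,\quad Z\nabla^2r\,\dot x .$$

By independence and Lemma 9, each of these nine terms has root mean square $\lesssim W\tau$. This proves the variance bound. Integrating along a segment and applying Minkowski's inequality proves mean-squared smoothness.

If $\tau=K$, the deterministic bounds in Lemma 9 make every term $\lesssim K^2\le W\tau$ for every pair of tables.

**Item 3.** Draw the secrets from the prior and give the estimator all $2N$ tables. From its output, form the amplitudes $p_h$. For each $J$, select $h\in H_J$ with probability $p_h^2$, assigning the leftover probability arbitrarily. Lemma 6 gives

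$$\mathbb E\sum_{h\ne\emptyset\text{ admissible}}p_h^2\ \le\ \sum_{J=1}^K\min\{1,48\varepsilon K/J\}\ \le\ 14\sqrt\varepsilon\,K=c_0K/8 .$$

By Markov's inequality and Lemma 5, with probability at least $1/2$ the secrets are regular and this sum is at most $c_0K/2$. On that event,

$$S\le1+c_0K/4\le c_0K/2,$$

since inadmissible histories have negative mean score. Then either $\zeta\le-c_0K/4$ or $r\ge c_0K/4$. In both cases $g\ge c_0^2K^2/(32W)$. Some regular choice of secrets therefore has $\mathbb Eg(\widehat x)\ge K/\Pi$. ∎

### 4.6 Rescaling

Put $F(x)=\alpha G(x/\varrho)$, where $\alpha/\varrho^2=\mu\Pi K$ and $\alpha/\varrho=\sigma/(\Pi\tau)$. Then $\alpha K=\sigma^2/(\mu\Pi^3\tau^2)$. Proposition 3 shows that Assumptions 1–3 hold and that

$$\mathcal R_N\ge\frac{\sigma^2}{\mu\Pi^4\tau^2}\qquad\text{whenever}\qquad\Pi^2K\le\frac\ell\mu,\quad\Pi^2K\tau\le\frac L\mu,\quad2N\le\varepsilon^2K\tau^2. \tag{7}$$

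**Lower bound in Theorem 1.** Take $F(x;\xi)=\mu x^2/2-\sigma\xi x$, with $\xi=\pm1$ of mean $\pm1/(4\sqrt N)$. Le Cam's two-point argument gives $\mathcal R_N\ge c\sigma^2/(\mu N)$.

Let $K_*=\min\{N,\ \ell/\mu,\ L^2/(\mu^2N)\}$, so that $\Phi_N\le(1+K_*)/N$. Choose $\Theta=C\log^C(2N)$ so large that $\Theta\ge2/\varepsilon$, and that $\Theta\ge\Pi$ whenever $K\tau\le2N/\varepsilon$.

If $K_*<2\Theta^7$, the two-point bound suffices. Otherwise take

$$K=\lfloor K_*/\Theta^6\rfloor,\qquad\tau=\sqrt{2N/K}\,/\varepsilon .$$

Then $K,\tau\ge\Theta$ and $K\tau\le\min\{2N/\varepsilon,\ L/(\mu\Theta^2)\}$. All conditions in (7) hold, and $\mathcal R_N\ge c\sigma^2K_*/(\mu N\Theta^{10})$. ∎

**Proof of Theorem 2(b).** Take $K=\tau=\lfloor\sqrt\kappa/\Theta\rfloor$, with $\Theta$ a sufficiently large power of $\log\kappa$. Apply (7) and the samplewise statement in item 2 of Proposition 3. ∎

## 5 Proof of the Upper Bounds

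Write $\Delta_t=\mathbb Ef(x^t)-f^\star$.

**Upper bound in Theorem 1.** Returning $0$ gives $\sigma^2/\mu$.

Next run SGD with step size $\eta_t=2/(\mu(t+t_0))$, where $t_0=2\ell/\mu$. Smoothness and the PL condition give

$$\Delta_{t+1}\le(1-\mu\eta_t)\Delta_t+\ell\eta_t^2\sigma^2/2.$$

By induction, $\Delta_t\le2\ell\sigma^2/(\mu^2(t+t_0))$. This proves the second bound in $\Phi_N$.

For the third, use the hybrid estimator [Cutkosky and Orabona, 2019; Tran-Dinh et al., 2021] on which DoCoM is built:

$$x^{t+1}=x^t-\eta v^t,\qquad v^{t+1}=\nabla F(x^{t+1};\xi^{t+1})+(1-\beta)\big(v^t-\nabla F(x^t;\xi^{t+1})\big).$$

In epoch $k\ge1$, take $\beta=2^{-k}$ and $\eta=\min\{\sqrt\beta/(4L),\ \beta/(2\mu)\}$. Initialize $v^0$ with $2^k$ fresh samples. With $e_t=\mathbb E\|v^t-\nabla f(x^t)\|^2$, we have

$$\Delta_{t+1}\le(1-\eta\mu)\Delta_t+\tfrac\eta2e_t-\tfrac\eta4\mathbb E\|v^t\|^2,$$

$$e_{t+1}\le(1-\beta)e_t+2\beta^2\sigma^2+2L^2\eta^2\mathbb E\|v^t\|^2 .$$

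The potential $\mathtt V_t=\Delta_t+(\eta/\beta)e_t$ therefore satisfies $\mathtt V_{t+1}\le(1-\eta\mu)\mathtt V_t+2\eta\beta\sigma^2$. Initially, $\mathtt V_0\le\Delta_0+\beta\sigma^2/(2\mu)$.

Thus $\lceil2/(\eta\mu)\rceil$ steps reduce a gap of $8\beta\sigma^2/\mu$ to $4\beta\sigma^2/\mu$. The first $k$ epochs use $\mathcal O(2^k+\kappa2^{k/2})$ samples. Stopping after the last complete epoch proves the claim. ∎

**Proof of Theorem 2(a).** We use an extragradient step with a predicted gradient [Solodov and Svaiter, 1999; Rakhlin and Sridharan, 2013]. One stored sample $\phi=F(\cdot;\xi^{\rm stored})$ supplies all predictions. Iterate

$$y^t\in\arg\min_y\Big\{\phi(y)+\frac{\|y-x^t\|^2}{2\eta}\Big\},\qquad x^{t+1}=x^t-\eta g^t,\qquad g^t=\nabla F(y^t;\xi^t),$$

where each $\xi^t$ is fresh. The minimum exists because (1) makes $\phi-f$ Lipschitz almost surely.

Let $x^\star$ be the minimizer of $f$ nearest to $x^0$. Since $x^t-y^t=\eta\nabla\phi(y^t)$,

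$$\|x^{t+1}-x^\star\|^2\le\|x^t-x^\star\|^2-2\eta\langle g^t,y^t-x^\star\rangle+\eta^2\|g^t-\nabla\phi(y^t)\|^2 .$$

By (1) and unbiasedness, the last squared norm has expectation at most $2\sigma^2$.

For a smooth function, the PL condition implies quadratic growth: $f(x)-f^\star\ge\frac\mu2\mathrm{dist}(x,\arg\min f)^2$ [Karimi et al., 2016]. If the expected initial gap is at most $\Delta$, convexity shows that the average $\bar y$ of $m$ iterates satisfies

$$\mathbb Ef(\bar y)-f^\star\le\frac{\Delta}{\mu\eta m}+\eta\sigma^2 .$$

Choosing $\eta=\Delta/(4\sigma^2)$ and $m=16\sigma^2/(\mu\Delta)$ halves the gap. Start from $\Delta=\sigma^2/\mu$ and restart at $\bar y$ after each epoch. This gives risk $2^{-k}\sigma^2/\mu$ from at most $16\cdot2^k$ samples, including the stored one. For $N<32$, return $0$. ∎

## 6 Conclusions

In unrestricted dimension, the transient under the PL condition is a property of the data. Under DoCoM's assumptions it lasts $\widetilde\Theta(\kappa^2)$ samples, and neither reuse nor free communication shortens it by more than polylogarithmic factors.

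Several questions remain open:

- Our instances have exponential dimension, and we have not optimized the logarithmic factors.
- Their minimizers are not isolated, and we do not know whether a unique minimizer makes the problem statistically easier.
- For individually smooth samples, our bounds leave the transient between $\widetilde\Omega(\kappa^{3/2})$ and $\mathcal O(\kappa^2)$.
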